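# Speed limits for offset-free observers of Long Short-Term Memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the measurements can make the observer of an offset-free predictive controller converge faster than a plain simulation of its Long Short-Term Memory model. The observer of Schimperna and Magni injects the output error into the gates and saturates its estimate of an output disturbance. For every network that it certifies, its certified rate is shown to be minimized by zero gate gains. The actual rate is limited too. At an equilibrium with stable linearization, no smooth observer with this saturation and without anti-windup converges, for all admissible constant disturbances, at a rate below the largest positive real eigenvalue of the model. This bound is exact if the linearization is observable and dynamic injection is allowed. Moreover, static gains that make the sum of the time constants of the observer smaller than that of the model create false equilibria. Finally, the best rate of arbitrary observers whose Lyapunov function is a norm of the error is characterized. For a family of one-neuron networks it improves the time constant by less than a factor of two, whereas without the disturbance the improvement is unbounded.

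## I. Introduction

Offset-free Model Predictive Control (MPC) is usually obtained by adding to the model a constant disturbance, which an observer estimates along with the state [1]–[3]. The simplest design places the disturbance on the output, simulates the model in open loop and attributes the whole prediction error to the disturbance. Its drawback is that the estimation error decays only as fast as the slowest mode of the model [4]. Bageshwar and Borrelli [5] found a related limitation of Kalman filters: for a class of linear models with a real pole, the estimator poles cannot be assigned freely by tuning the noise statistics. Neither limitation is intrinsic to linear observers. The poles of an observable augmented model can be placed anywhere, and with suitable gains an output disturbance model reproduces other disturbance models [6].

For Long Short-Term Memory (LSTM) networks, Terzi et al. [7] derived a condition for Incremental Input-to-State Stability ($\delta$ISS). They also proposed an observer that injects the output error into the gates, with gains optimized for speed. Schimperna and Magni [8] added an output disturbance with a saturated estimate, and used the rate of the resulting observer to tighten the constraints of an offset-free MPC. In [8], zero gate gains are presented as a suboptimal option, and the example uses the optimization of [7]. Sharper contraction certificates and designs for recurrent networks have appeared since, see e.g. [9]. It does not seem to have been asked whether the injection can still accelerate the observer once the disturbance has been added.

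In this paper the question is answered at three levels.

- **The certificate of [8].** No gate gains improve on zero gains (Theorem 1).
- **The actual error of saturated observers.** At an equilibrium with stable linearization and without anti-windup, positive real modes cannot be accelerated for all admissible disturbances, even with scheduled or dynamic gains. Under observability, they are the only local obstruction (Theorem 2). Static gains that reduce the sum of the time constants produce false equilibria (Theorem 3).
- **Arbitrary observers certified by a norm of the error.** The best rate is characterized exactly, and is bounded below by a quantity that does not depend on the outputs (Theorem 4).

The closest earlier result is [5], which concerns linear models and Kalman gains. Theorem 2 holds for nonlinear multivariable models and for all gains, including those given by pole placement. Its determinant argument is related to the integrity conditions for integral control [10], and real modes play a role similar to the one they have in strong stabilization [11]. The trace identity behind Theorem 3 is a matrix analogue of Truxal's formula [12]. Theorem 4 uses the idea of contraction along the level sets of the output [13], polyhedral norms as in [14], and McShane's extension formula [15].

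Section II presents the model and the classes of observers, and Section III states the results. In Section IV the optimal rates of a one-neuron network are computed. Section V concludes, and the Appendix contains the proofs.

### A. Notation

The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the 2-norm and the infinity-norm, or the induced matrix norms, while $\|\cdot\|_*$ denotes a generic norm. The spectral radius is $\rho(\cdot)$, the element-wise product is $\circ$, and $(v,w)$ is a stacked vector. The sigmoid $\sigma(t)=1/(1+e^{-t})$ and $\tanh$ act on each entry. The operator $\mathrm{sat}$ clips each entry to $[-d_{max},d_{max}]$.

### B. Definitions

*Definition (dominant positive eigenvalue):* $\lambda_+(M)$ is the largest positive real eigenvalue of the real matrix $M$, and is zero if there is none.

*Definition (total time constant):* The time constant of a mode $\lambda\neq1$ is $1/(1-\lambda)$. If $I-M$ is invertible, the total time constant of $M$ is the sum over its eigenvalues, $\mathcal T(M)=\operatorname{tr}(I-M)^{-1}$.

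## II. Problem formulation

### A. LSTM model with output disturbance

The network has state $x=(c,h)\in\mathbb R^{2n}$ and input $u\in\mathcal U=\{u\in\mathbb R^m:\|u\|_\infty\le u_{max}\}$, and evolves as

$$
\begin{aligned}
c^+&=\sigma(W_fu+U_fh+b_f)\circ c+\sigma(W_iu+U_ih+b_i)\circ\tanh(W_cu+U_ch+b_c),\\
h^+&=\sigma(W_ou+U_oh+b_o)\circ\tanh(c^+).
\end{aligned}\tag{1}
$$

With $C=[0\ \ W_y]$, the augmented model is

$$x^+=f(x,u),\qquad d^+=d,\qquad y=Cx+b_y+d,\tag{2}$$

where $d\in\mathcal D=\{d\in\mathbb R^p:\|d\|_\infty\le d_{max}\}$. It is also written $\chi^+=f_{aug}(\chi,u)$, $y=g_{aug}(\chi)$, with $\chi=(x,d)$. In [8] the disturbance may also drift, by at most $w_{max}$ per step. Lower bounds obtained with constant disturbances remain valid in that setting.

For $g\in\{f,i,o\}$ let $\bar\sigma^g=\sigma(\|[W_gu_{max}\ \ U_g\ \ b_g]\|_\infty)$, and let

$$\bar\sigma^c=\tanh(\|[W_cu_{max}\ \ U_c\ \ b_c]\|_\infty),\qquad c_{max}=\frac{\bar\sigma^i\bar\sigma^c}{1-\bar\sigma^f},\qquad\bar\sigma^x=\tanh c_{max}.$$

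The box $\mathcal X=\{\|c\|_\infty\le c_{max},\ \|h\|_\infty\le1\}$ is positively invariant [7]. The following assumption is in force throughout.

**Assumption 1.** $d_{max}>0$ and $\bar\sigma^c>0$, so that $\mathcal D$ and $\mathcal X$ have nonempty interior.

### B. State and disturbance observer

Let $\nu=y-C\hat x-b_y-\hat d$ be the innovation. The observer of [8] is

$$
\begin{aligned}
\hat c^+&=\sigma(W_fu+U_f\hat h+b_f+L_f\nu)\circ\hat c\\
&\quad+\sigma(W_iu+U_i\hat h+b_i+L_i\nu)\circ\tanh(W_cu+U_c\hat h+b_c),\\
\hat h^+&=\sigma(W_ou+U_o\hat h+b_o+L_o\nu)\circ\tanh(\hat c^+),\\
\hat d^+&=\mathrm{sat}(\hat d+L_d\nu).
\end{aligned}\tag{3}
$$

With zero gate gains $L_f,L_i,L_o$, the estimate $\hat x$ is a plain simulation of (1). In [8] the norms of the errors on $c$, $h$ and $d$ are bounded by a linear system with matrix

$$
A_d=\begin{bmatrix}
\hat\sigma^f&\hat\alpha&\hat\beta\\
\hat\sigma^o\hat\sigma^f&\hat\sigma^o\hat\alpha+\frac14\bar\sigma^x\|U_o-L_oW_y\|&\hat\sigma^o\hat\beta+\frac14\bar\sigma^x\|L_o\|\\
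0&\|L_dW_y\|&\|I-L_d\|
\end{bmatrix},\tag{4}
$$

where

$$
\begin{aligned}
\hat\sigma^g&=\sigma(\|[W_gu_{max},\ U_g-L_gW_y,\ b_g,\ L_gW_y,\ 2L_gd_{max}]\|_\infty),\\
\hat\alpha&=\tfrac14c_{max}\|U_f-L_fW_y\|+\bar\sigma^i\|U_c\|+\tfrac14\bar\sigma^c\|U_i-L_iW_y\|,\\
\hat\beta&=\tfrac14c_{max}\|L_f\|+\tfrac14\bar\sigma^c\|L_i\|.
\end{aligned}
$$

Let $A_\delta$ be the upper left $2\times2$ block of (4) for zero gate gains. This is the matrix of [7, Theorem 2], and $\rho(A_\delta)<1$ is the $\delta$ISS condition. The design of [8] requires both $\rho(A_\delta)<1$ and $\rho(A_d)<1$.

### C. Saturated observers

*Definition (saturated observer):* A saturated observer is a system

$$(\hat x^+,\zeta^+)=\varphi(\hat x,\zeta,u,\nu),\qquad\hat d^+=\mathrm{sat}\big(\hat d+\psi(\hat x,\zeta,u,\nu)\big),\tag{5}$$

where $\zeta$ is an optional finite-dimensional auxiliary state. The maps $\varphi,\psi$ are continuously differentiable and satisfy $\varphi(x,0,u,0)=(f(x,u),0)$ and $\psi(x,0,u,0)=0$.

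This class contains (3) for all gains. It also allows additive injection, gains scheduled on $(\hat x,u)$, and filters of the innovation. It excludes anti-windup compensation, because $\hat d$ enters $\varphi$ and $\psi$ only through $\nu$.

**Assumption 2.** The plant is at an equilibrium $\bar x=f(\bar x,\bar u)$ with constant input $\bar u\in\mathcal U$, and $A=\frac{\partial f}{\partial x}(\bar x,\bar u)$ satisfies $\rho(A)<1$.

If $\rho(A_\delta)<1$, every equilibrium in $\mathcal X$ has $\rho(A)<1$. The estimation error is $e=(e_x,\zeta,e_d)=(\hat x-\bar x,\zeta,\hat d-d)$.

*Definition (local rate):* The observer has local rate $r>0$ at $(\bar x,\bar u)$ if, for every $d\in\mathcal D$, there are $M,\delta>0$ such that $\|e_k\|\le Mr^k\|e_0\|$ for all $k$ whenever $\|e_0\|<\delta$ and $\hat d_0\in\mathcal D$.

If the saturation is deleted from (5), the error obeys an equation $e^+=\Psi(e)$. The map $\Psi$ does not depend on $d$, because $\nu=-Ce_x-e_d$. Let $F=\Psi'(0)$. Its eigenvalues are the poles that a linear design would assign. Errors of the form $(v,0,-Cv)$ produce no innovation, so that, whatever the gains,

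$$F(v,0,-Cv)=(Av,0,-Cv)\qquad\text{for all }v.\tag{6}$$

### D. General observers

A general observer is any system $z^+=\Phi(z,u,y)$ on a set $\mathcal Z\subseteq\mathbb R^N$, together with an injective linear map $T$ such that $T(\mathcal X\times\mathcal D)\subseteq\mathcal Z$. The estimate of $\chi$ is obtained from $z$ by a left inverse of $T$. No structure or regularity is required of $\Phi$.

*Definition (norm rate):* The observer has norm rate $r$ if, for some norm,

$$\|\Phi(z,u,g_{aug}(\chi))-Tf_{aug}(\chi,u)\|_*\le r\|z-T\chi\|_*\tag{7}$$

for all $z\in\mathcal Z$, $\chi\in\mathcal X\times\mathcal D$ and $u\in\mathcal U$.

This covers quadratic and symmetric polyhedral Lyapunov functions of the error. It also covers the function $V_o$ of [8] when the weight $Q_o$ is diagonal.

## III. Convergence rate results

### A. Certified rate

**Theorem 1.** *For any weights and any gains such that $\rho(A_d)<1$,*

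$$\rho(A_d)\ge\max\{\rho(A_\delta),\ \|I-L_d\|\},$$

*with equality for $L_f=L_i=L_o=0$. Hence zero gate gains are optimal for every admissible $L_d$, and the observer condition of [8] implies the $\delta$ISS condition.*

*Proof:* See Appendix A.

**Remark 1.** The constraint tightening of [8] contains a term that tends to $c_o\bar w/(1-\rho_o)$. By their definitions, $\rho_o\ge\rho(A_d)$, and the Cauchy–Schwarz inequality gives $c_{o(j)}\bar w\ge w_{max}$. No choice of gains therefore brings this term below $w_{max}/(1-\rho(A_\delta))$.

### B. Actual rate of saturated observers

The next result does not involve any certificate.

**Theorem 2.** *Let Assumption 2 hold.*

1. *If a saturated observer has local rate $r$, then $r\ge\lambda_+(A)$.*
2. *If $(A,C)$ is observable, then for every $r\in(\lambda_+(A),1)$ some saturated observer, with additive injection and an auxiliary state, has local rate $r$.*

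*Proof:* See Appendix B.

**Remark 2.** If $(A,C)$ is observable and the saturation is deleted, pole placement gives every local rate $r>0$. The proof shows that a positive real mode removed from $F$ reappears, no faster than before, when some entries of $\hat d$ saturate. The disturbance used in the proof may lie on the boundary of $\mathcal D$. By continuity, item 1 also holds if $d$ is restricted to the interior and $M,\delta$ are independent of $d$.

With more aggressive gains, global convergence is lost altogether.

**Theorem 3.** *Let Assumption 2 hold, and consider a saturated observer without auxiliary state, for example (3). If $I-F$ is invertible and*

$$\mathcal T(F)<\mathcal T(A),$$

*then, for every $d$ in a nonempty open subset of the interior of $\mathcal D$, the observer has an equilibrium with $\nu\neq0$.*

*Proof:* See Appendix C.

Thus an observer of this kind that converges from every initial estimate can redistribute its time constants, but cannot make their sum smaller than that of the model. This restriction also involves the complex modes.

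### C. Best rate of general observers

The saturation is now dropped, together with any other structure. Let $\mathcal A=\{\frac{\partial f}{\partial x}(x,u):x\in\mathcal X,\ u\in\mathcal U\}$ and

$$r^*=\inf_{\|\cdot\|_*}\ \sup_{A\in\mathcal A,\ v\ne0}\ \frac{\|(Av,-Cv)\|_*}{\|(v,-Cv)\|_*},\tag{8}$$

where the infimum is over all norms on $\mathbb R^{2n+p}$.

**Theorem 4.** *For every network (1):*

1. *The infimum of the norm rates of general observers is $r^*$.*
2. *If $A,A'\in\mathcal A$ and $\kappa\in\mathbb C$ satisfy $\det\big((I-A')-\kappa(I-A)\big)=0$, then, whatever the output matrix,*

$$r^*\ge\frac{|\kappa-1|}{|\kappa|+1}.\tag{9}$$

*Proof:* See Appendix D.

If $A$ and $A'$ share an eigenvector, one value of $\kappa$ is the ratio of its two time constants. Making this ratio large is precisely what a forget gate does.

**Corollary 1.** *Let $U_f=U_i=U_c=0$, and let $f^-,f^+$ be the extreme values on $\mathcal U$ of any one forget gate. Then*

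$$r^*\ge\frac{f^+-f^-}{2-f^+-f^-}.$$

*If also $b_f=0$, then $1-r^*\le2(1-\bar\sigma^f)$, so the time constant of the slowest cell can at best be halved.*

*Proof:* See Appendix D.

**Remark 3.** For real $\kappa>1$, the bound (9) is the rate of the gradient method with condition number $\kappa$. Lessard and Seiler [16] showed that this is the best rate certifiable for linear optimization algorithms from a sector bound. Here it arises for arbitrary nonlinear observers and arbitrary norms.

**Remark 4.** Theorems 2–4 use only that $f$ is continuously differentiable, that the output is affine, and that $\mathcal X$ is a convex body. They therefore apply to other recurrent networks and to linear models.

## IV. Numerical example

### A. A one-neuron network

Let $n=m=p=1$, $u_{max}=1$, $\tau=\tanh(\tanh1)$ and $a\in[2/3,1)$. Take $b_c=W_y=1$, $W_o>2$, $U_o=4a/\tau$ and $b_o=-2a$, and set all other weights to zero. The model is

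$$c^+=\tfrac12(c+\tanh1),\qquad h^+=\sigma\big(W_ou+U_o(h-\tau/2)\big)\tanh c^+,\qquad y=h+d.\tag{10}$$

It has $\rho(A_\delta)=a$. For $\bar u=0$ its equilibrium is $\bar x=(\tanh1,\tau/2)$, where $A$ has eigenvalues $1/2$ and $a$.

### B. Optimal rates

**Theorem 5.** *For the network (10):*

1. *If $d$ is known and $\hat d=d$ is imposed, the gains $L_f=L_i=0$, $L_o=U_o$ give an error of order $2^{-k}$.*
2. *The best local rate of a saturated observer at $\bar u=0$ is $a$. Zero gate gains with $L_d=1$ attain it.*
3. *One has $r^*=a/(2-a)$. The observer (3) without saturation, with $L_f=L_i=0$, $L_d=2/(2-a)$ and $L_o=(1-L_d)U_o$, has every norm rate above $r^*$.*
4. *Suppose that (3) without saturation, with any gains, satisfies $\|e_k\|\le Mr^k\|e_0\|$ along all admissible trajectories and for all small initial errors, where $e=\hat\chi-\chi$. Then $r\ge(a-a')/(2-a-a')$, where $a'=4a\sigma'(W_o-2)$.*

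*Proof:* See Appendix E.

Since $a'\to0$ as $W_o\to\infty$, item 4 shows that in this family the factor of two also limits the actual error of constant-gain observers.

### C. Effect of the saturation

Let $a=0.9$, $d_{max}=0.1$, $d=0$ and $\bar u=0$. The gains $L_f=L_i=0$, $L_d=10$, $L_o=-9U_o$ place the eigenvalues of $F$ at $1/2,0,0$. They do not satisfy the condition $\rho(A_d)<1$ of [8]. Since $\mathcal T(F)=4<12=\mathcal T(A)$, Theorem 3 applies. In this example the failure occurs even with $d$ at the centre of $\mathcal D$.

With $\hat c_0=\tanh1$, the variable $Q=10(\hat h-h)+9(\hat d-d)$ satisfies

$$Q^+=5\tau\tanh(1.8\,Q/\tau)-9\,\mathrm{sat}(Q).$$

This map is bounded, and is increasing for $Q\ge0.1$. Starting from $\hat h_0-h_0=0.012$ and $\hat d_0=0$ gives $Q_0=0.12$ and $Q_1\approx0.141$. Hence $Q_k$ increases to a nonzero limit, approximately $2.31$. Table I compares the three designs.

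**Table I.** Error $\hat h_k-h_k$, rounded to three decimals.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Zero gate gains | 0.012 | 0.011 | 0.010 | 0.009 | 0.008 | 0.007 |
| Fast poles, no saturation | 0.012 | 0.104 | −0.035 | 0.001 | 0.000 | 0.000 |
| Fast poles, saturation | 0.012 | 0.104 | 0.121 | 0.224 | 0.321 | 0.321 |

## V. Conclusion

An output disturbance removes much of the benefit of output injection in an LSTM observer. Under the certificate of [8], the gate gains can be set to zero with no loss of rate. If the disturbance estimate is saturated without anti-windup, no gains accelerate a positive real mode for all admissible disturbances, and aggressive gains create false equilibria. A design that aims at speed must therefore use anti-windup, or saturate only a copy of the estimate. Even then, its norm rate is limited by (9).

The constructions have some limitations. The observer of Theorem 2 is local, with a neighbourhood that depends on $d$. The observer of Theorem 4 may have high order and requires an optimization at each step. Lyapunov functions whose metric depends on the state or on past data, such as those of the extended Kalman filter, are not covered by Theorem 4.

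## Appendix: Proofs

The construction in Theorem 2 needs one lemma.

**Lemma 1.** *Let $P$ be a real polynomial with $P(0)=1$ and no roots in $[0,\infty)$, and let $R>0$. There is a polynomial $H(q)=1+\sum_{j\ge1}H_jq^j$ with all $H_j\ge0$ and no roots in $|q|\le R$, such that $P$ divides $H(q)-(1-q)$.*

*Proof:* If $P=1$, take $H=1$. Otherwise let $s=\deg P$, and write $\equiv$ for agreement at the roots of $P$, with multiplicities. The principal branch of $\log(1-q)$ is holomorphic near these roots and commutes with conjugation. Since the roots are nonzero, Hermite interpolation gives a real polynomial $V_0\equiv\log(1-q)$ of degree at most $s$ with $V_0(0)=0$.

By Pólya's theorem [17], a polynomial that is positive on $[0,\infty)$ has only positive coefficients after multiplication by a sufficiently high power of $1+q$. Hence, for large $D$ and then large $t$, the polynomial

$$V=V_0+tq(1+q)^DP$$

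has $V(0)=0$ and positive coefficients in all degrees from $1$ to $D+s+1$. The entire function $e^V$ has no zeros, has positive Taylor coefficients, and satisfies $e^V\equiv1-q$.

Truncate its Taylor series at order $J$, and restore the congruence by changing the coefficients of $q,\dots,q^s$. The changes tend to zero as $J\to\infty$, because the truncations converge locally uniformly. For large $J$ the resulting polynomial has all the required properties. $\square$

### A. Proof of Theorem 1

Since $A_d$ is nonnegative, $\rho(A_d)$ is at least its diagonal entry $\ell=\|I-L_d\|$. In particular $\ell<1$. Fix $r\in(\rho(A_d),1)$. The vector $\eta=(rI-A_d)^{-1}(1,1,1)$ is positive and satisfies $A_d\eta\le r\eta$.

The triangle inequality and the third row of (4) give

$$(1-\ell)\|W_y\|\eta_2\le\|L_dW_y\|\eta_2\le(r-\ell)\eta_3\le(1-\ell)\eta_3,$$

so $\|W_y\|\eta_2\le\eta_3$. Therefore, for each gate $g$,

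$$\|U_g\|\eta_2\le\|U_g-L_gW_y\|\eta_2+\|L_g\|\eta_3.\tag{11}$$

Also $\bar\sigma^g\le\hat\sigma^g$, because $|U_g|\le|U_g-L_gW_y|+|L_gW_y|$ entry by entry.

Let $\eta'=(\eta_1,\eta_2)$. Using (11) with $g=f,i$ gives $(A_\delta\eta')_1\le(A_d\eta)_1$. Using it with $g=o$ then gives

$$(A_\delta\eta')_2=\bar\sigma^o(A_\delta\eta')_1+\tfrac14\bar\sigma^x\|U_o\|\eta_2\le(A_d\eta)_2.$$

Thus $A_\delta\eta'\le r\eta'$, which implies $\rho(A_\delta)\le r$. Letting $r\downarrow\rho(A_d)$ proves the inequality. For zero gate gains, $A_d$ is block triangular with diagonal blocks $A_\delta$ and $\ell$, so equality holds. $\square$

### B. Proof of Theorem 2

The argument has three parts: a first-order description of the error, the lower bound, and the construction.

**Part 1.** Fix $d\in\mathcal D$. Let $\Pi_d$ be the map that replaces $e_{d(j)}$ by $\min\{e_{d(j)},0\}$ if $d_{(j)}=d_{max}$, and by $\max\{e_{d(j)},0\}$ if $d_{(j)}=-d_{max}$. All other entries are left unchanged. Near the origin, the error of (5) obeys $e^+=\Pi_d\Psi(e)$, and $\hat d\in\mathcal D$ is equivalent to $\Pi_de=e$.

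The map $\Pi_d$ is positively homogeneous and 1-Lipschitz. By induction, for each fixed $k$,

$$(\Pi_d\Psi)^k(e)=(\Pi_dF)^k(e)+o(\|e\|).\tag{12}$$

**Part 2.** Suppose $\lambda=\lambda_+(A)>0$, since otherwise item 1 is trivial. Let $v\ne0$ satisfy $Av=\lambda v$, and let $E$ be the coordinate projector onto $e_d$. By (6),

$$\big(\lambda I-F+(1-\lambda)E\big)(v,0,-Cv)=0.$$

For $S\subseteq\{1,\dots,p\}$, let $F_S$ be obtained from $F$ by deleting the rows and columns of $e_{d(j)}$, $j\in S$. Expanding the determinant with respect to the added diagonal entries gives

$$0=\sum_S(1-\lambda)^{|S|}\det(\lambda I-F_S).$$

Since $\lambda<1$, some $S$ has $\det(\lambda I-F_S)\le0$. The characteristic polynomial of $F_S$ is monic, so $F_S$ has a real eigenvalue $\mu\ge\lambda$.

Complete a corresponding real eigenvector with zeros to a vector $e$. Then $Fe-\mu e$ vanishes outside the deleted coordinates. Choose $d_{(j)}=0$ for $j\notin S$. For $j\in S$, choose $d_{(j)}=d_{max}$ if the corresponding entry of $Fe$ is nonnegative, and $d_{(j)}=-d_{max}$ otherwise. With this choice,

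$$\Pi_de=e,\qquad\Pi_dFe=\mu e.$$

Apply the definition of local rate to $e_0=te$, divide by $t$ and let $t\downarrow0$. By (12), $\mu^k\le Mr^k$ for every $k$. Hence $r\ge\mu\ge\lambda$.

**Part 3.** Choose $\lambda_+(A)<r_1<r_2<r$. By observability there is $L$ such that $A-LC$ is nilpotent. Set $\hat x^+=f(\hat x,u)+L\nu$.

Let $q$ denote the unit delay, and define

$$P(q)=\det(I-qA),\qquad G(q)=P(q)I+qC\operatorname{adj}(I-qA)L.$$

Write $P=P_sP_f$, where $P_s$ collects the factors $1-\lambda q$ with $|\lambda|>r_1$. Then $P_s$ has no roots in $[0,\infty)$. Let $H$ be given by Lemma 1 for $P_s$ and $R=1/r_1$. Since $H(0)=1$, there is a polynomial $K$ such that

$$H(q)=1-q+qK(q)P_s(q).\tag{13}$$

Generate the correction $\psi$ by the filter

$$P_f(q)\psi=K(q)G(q)\nu,$$

and let $\zeta$ store the required past values of $\psi$ and $\nu$. This defines a saturated observer.

Consider first the system $e^+=\Pi_dFe$ with $\Pi_de_0=e_0$. The identities below hold after a fixed number of steps, during which the error grows by at most a fixed factor. All implied constants are independent of $e_0$.

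From $(I-qA)e_x=qL\nu$ and $\nu=-Ce_x-e_d$ one gets $G(q)\nu=-P(q)e_d$. Hence the signal $\omega=\psi+K(q)P_s(q)e_d$ satisfies $P_f(q)\omega=0$, so $\|\omega_k\|=O(r_2^k\|e_0\|)$. By (13), the value of $e_{d,k+1}$ before $\Pi_d$ is applied is

$$e_{d,k}+\psi_k=-\sum_{i\ge1}H_ie_{d,k+1-i}+\omega_k.\tag{14}$$

Each entry $j$ falls in one of two cases.

- If $|d_{(j)}|<d_{max}$, then $H(q)e_{d(j)}=q\omega_{(j)}$. Since $H$ has no roots in $|q|\le1/r_1$, this entry is $O(r_2^k\|e_0\|)$.
- If $d_{(j)}=d_{max}$, then $e_{d(j)}\le0$ at all times. Since $H_i\ge0$, the first term on the right of (14) is nonnegative. After clipping, $|e_{d(j),k+1}|\le|\omega_{(j),k}|$. The case $d_{(j)}=-d_{max}$ is symmetric.

Since $e_x^+=(A-LC)e_x-Le_d$, the same decay holds for $e_x$, and then for $\nu$, $\psi$ and $\zeta$. Thus $\|(\Pi_dF)^ke_0\|\le M_1r_2^k\|e_0\|$ for some $M_1$.

Choose $k_1$ with $M_1r_2^{k_1}\le r^{k_1}/2$. By (12), $k_1$ steps of the nonlinear observer multiply the norm of any small admissible error by at most $r^{k_1}$. The intermediate steps are bounded by Lipschitz continuity. The observer therefore has local rate $r$. $\square$

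### C. Proof of Theorem 3

Let $Z=(I-F)^{-1}$, partitioned according to $(e_x,e_d)$. By (6), $(I-F)(v,-Cv)=((I-A)v,0)$ for all $v$. Hence $Z_{xx}=(I-A)^{-1}$, and

$$\mathcal T(F)=\mathcal T(A)+\operatorname{tr}Z_{dd}.$$

By hypothesis, some diagonal entry $Z_{dd(jj)}$ is negative.

Let $\iota$ be the unit vector of the coordinate $e_{d(j)}$. The inverse function theorem, applied to $e\mapsto e-\Psi(e)$, gives a continuously differentiable curve $e(t)$ such that

$$\Psi(e(t))=e(t)+t\iota,\qquad e(0)=0,\qquad e'(0)=-Z\iota.$$

For small $t>0$, the entry $e_{d(j)}(t)$ is positive and strictly increasing.

Take any $d$ with $d_{(j)}=d_{max}-e_{d(j)}(t)$ and $|d_{(i)}|<d_{max}/2$ for $i\ne j$. As $t$ ranges over a small interval $(0,t_0)$, these disturbances form an open subset of the interior of $\mathcal D$.

At the estimate $(\bar x,d)+e(t)$, the entry $\hat d_{(j)}$ equals $d_{max}$, and the other entries of $\hat d$ are strictly within their limits. The unsaturated update only adds $t>0$ to $\hat d_{(j)}$, and the saturation cancels this change. The estimate is therefore an equilibrium. At this point $\psi\ne0$, so $\nu\ne0$. $\square$

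### D. Proofs of Theorem 4 and of Corollary 1

**Part 1: no norm rate is below $r^*$.** Let (7) hold. Take $x$ in the interior of $\mathcal X$, and let $\chi=(x,0)$ and $\chi'=\chi+t(v,-Cv)$. For small $t$, both points lie in $\mathcal X\times\mathcal D$ and have the same output $y$.

Inequality (7) with $z=T\chi'$ and true state $\chi'$ gives $\Phi(T\chi',u,y)=Tf_{aug}(\chi',u)$. With the same $z$ and true state $\chi$, it then gives

$$\|T(f_{aug}(\chi',u)-f_{aug}(\chi,u))\|_*\le r\|T(\chi'-\chi)\|_*.$$

Dividing by $t$ and letting $t\downarrow0$ yields $\|T(Av,-Cv)\|_*\le r\|T(v,-Cv)\|_*$, where $A$ is the Jacobian at $(x,u)$. By continuity this holds for all $A\in\mathcal A$. Since $\|T\,\cdot\|_*$ is a norm, $r\ge r^*$.

**Part 2: every $r>r^*$ is attained.** Every norm can be approximated, within a factor arbitrarily close to one, by a norm $\|T\,\cdot\|_\infty$ with $T$ injective. Choose $T$ so that the supremum in (8) is at most $r$.

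Let $\mathcal M_y=\{\chi\in\mathcal X\times\mathcal D:g_{aug}(\chi)=y\}$. Two points $\chi,\chi'\in\mathcal M_y$ differ by a vector of the form $(v,-Cv)$. Integrating along the segment between them gives

$$\|Tf_{aug}(\chi',u)-Tf_{aug}(\chi,u)\|_\infty\le r\|T\chi'-T\chi\|_\infty.\tag{15}$$

On $\mathcal Z=\mathbb R^N$ define

$$\Phi_{(j)}(z,u,y)=\min_{\chi'\in\mathcal M_y}\Big\{(Tf_{aug}(\chi',u))_{(j)}+r\|z-T\chi'\|_\infty\Big\},$$

with an arbitrary value if $\mathcal M_y$ is empty.

Let $\chi\in\mathcal M_y$ be the true state. The choice $\chi'=\chi$ gives $\Phi_{(j)}\le(Tf_{aug}(\chi,u))_{(j)}+r\|z-T\chi\|_\infty$. By (15) and the triangle inequality, every term in the minimum is at least $(Tf_{aug}(\chi,u))_{(j)}-r\|z-T\chi\|_\infty$. This proves (7).

**Part 3: the bound (9).** Consider a norm for which the supremum in (8) equals $r$. Extend it to complex vectors by $\|\xi\|_*=\max_\theta\|\operatorname{Re}(e^{\mathrm i\theta}\xi)\|_*$. The ratios in (8) remain at most $r$ for complex $v$.

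Let $v\ne0$ satisfy $(I-A')v=\kappa(I-A)v$. Then

$$(\kappa-1)(v,-Cv)=\kappa(Av,-Cv)-(A'v,-Cv).\tag{16}$$

Taking norms gives $|\kappa-1|\le r(|\kappa|+1)$. $\square$

*Proof of Corollary 1:* The Jacobians are block lower triangular, and their first diagonal block is the diagonal matrix of the forget gates. Hence (9) applies with $\kappa=(1-f^-)/(1-f^+)$. If $b_f=0$, the row of $W_f$ with the largest absolute sum has $f^+=\bar\sigma^f$ and $f^-=1-\bar\sigma^f$. This gives $r^*\ge2\bar\sigma^f-1$. $\square$

### E. Proof of Theorem 5

Write $e=(e_c,e_h,e_d)$. If $L_f=L_i=0$, then $e_c^+=e_c/2$. On $\mathcal X$ one has $0\le\tanh c^+\le\tau$, and $0<\sigma'\le1/4$. The mean value theorem then gives

$$e_h^+=s\,(e_h+L_o\nu/U_o)+\theta e_c/2\qquad\text{for some }s\in[0,a],\ \theta\in[0,1].\tag{17}$$

**Item 1.** Here $\nu=-e_h$, so (17) gives $|e_h^+|\le|e_c|/2$.

**Item 2.** The lower bound is item 1 of Theorem 2. Zero gate gains with $L_d=1$ give $|e_h^+|\le a|e_h|+|e_c|/2$ and $|e_d^+|\le|e_h|$. Since $a>1/2$, the rate is $a$.

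**Item 3.** The Jacobians are lower triangular. Their second diagonal entry is $a$ at $(\bar x,0)$, and is $0$ when $c=-\tanh1$. Thus (9) with $\kappa=1/(1-a)$ gives $r^*\ge r_0$, where $r_0=a/(2-a)\ge1/2$.

For the stated gains let $Q=L_de_h+(L_d-1)e_d$. Then $e_h+L_o\nu/U_o=Q$ and $e_d^+=-Q$. By (17),

$$Q^+=(L_ds-L_d+1)Q+L_d\theta e_c/2,\qquad\text{so}\qquad|Q^+|\le r_0|Q|+|e_c|.$$

For every $\varepsilon>0$, the norm $|Q|+|e_c|/\varepsilon+\varepsilon|e_d|$ therefore satisfies (7) with $T=I$ and $r=r_0+\varepsilon$.

**Item 4.** Start the plant from $\bar x$. Then $c_k=\tanh1$ and $|U_o(h_k-\tau/2)|<2$ for all $k$. At every step, an admissible input can therefore set the argument of the output gate to either $0$ or $W_o-2$.

The linearized error dynamics depend only on this choice. They switch arbitrarily between two matrices $F$ and $F'$. These satisfy (6) with model Jacobians $A$ and $A'$, whose second diagonal entries are $a$ and $a'$.

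By hypothesis, every product of $k$ factors from $\{F,F'\}$ has norm at most $Mr^k$. Define $\|e\|_*$ as the supremum of $r^{-k}\|Be\|$ over all $k\ge0$ and all such products $B$. In this norm, both $F$ and $F'$ have operator norm at most $r$. Taking norms in (16) with $\kappa=(1-a')/(1-a)$ gives the claim. $\square$
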